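# Confounded Causal Imitation Learning without Additivity: The Three-Step Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) methods for imitation learning assume that hidden confounders enter the expert's actions additively. We remove this assumption. Finite-valued confounders may act on both actions and transitions, through arbitrary time-varying mechanisms, at unknown lags. For generic mechanisms, we give a necessary and sufficient observable criterion for a lagged history to be a valid IV, and we identify the causal policy. We then find exactly when the demonstrations also determine the environment: the dynamics and the values of all policies are generically identified if and only if every confounder acts on at least three timesteps. No proxy or external instrument is needed. States and actions may be continuous, and binary ones suffice however many values the confounders take. For finite spaces, we give a two-stage procedure with a finite-sample guarantee for the valid lag and the policy.

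## 1 Introduction

Imitation learning (IL) fits a policy to recorded expert behavior. A hidden disturbance that lasts several steps changes the current action and, through earlier steps, the current state. The observed relation between the two is then not the expert's causal response.

Swamy et al. (2022) removed this bias by using an earlier state as an IV. Zeng et al. (2025) let the disturbance last for an unknown time in their Confounded Causal Imitation Learning (C2L) model. They selected the valid lag with a residual independence test related to that of Guo et al. (2024), and left time-varying confounding open. In both papers the confounder is added to the action and has no direct effect on the transition. Shao et al. (2025) allow such an effect, but keep additivity and require a bound on the duration. The usual reason for assuming additivity is that without it an IV only bounds the causal effect (Balke and Pearl, 1997).

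Additivity is a serious restriction. It has no natural meaning for discrete actions, and a tired driver does not make the same error in every traffic situation. Other approaches replace it with different information: rank similarity (Chernozhukov and Hansen, 2005), a sequential back-door set (Tagor et al., 2026), or proxies with known exclusion restrictions (Tennenholtz et al., 2020; Nair and Jiang, 2021; Bennett and Kallus, 2024; Bo and Ghassami, 2026). Without such information, Kausik et al. (2022) show that policy values cannot be learned under one-step confounders. They also show that values can be learned, under mixing and separation conditions, when the confounder is constant over a long episode. The overlapping confounders of C2L lie between these extremes.

We determine what can be identified in this intermediate regime, for finite-valued confounders and generic mechanisms. There are three contributions.

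1. We give a necessary and sufficient criterion for IV validity and a formula for the causal policy. Neither uses additivity, stationarity or a known duration (Theorems 2 and 3). The conditions they require are proved to hold generically (Theorem 1).
2. We prove a sharp threshold (Theorem 4). If every confounder acts on at least three steps, the demonstrations determine the whole model up to relabeling. If some confounder acts on only one or two, they determine neither the dynamics nor all policy values. Thus the passage from two-step to three-step confounding, which Zeng et al. found to degrade existing methods, is exactly what makes the environment identifiable.
3. For finite spaces, we turn these results into a two-stage framework. It finds the valid lag and estimates the causal policy at rate $n^{-1/2}$ (Theorem 5). In stationary models it also reconstructs the dynamics from the law of the demonstrations.

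Several of our tools have precedents. Uniqueness of minimal linear realizations is classical (Carlyle and Paz, 1971; Hsu et al., 2012). Assumption 1 and the change of basis behind our negative result are familiar for matrix product states (Pérez-García et al., 2007). Our auxiliary variables resemble the bridge functions of Miao et al. (2018), and Geiger et al. (2015) exploit the exogeneity of hidden components in linear autoregressions.

Hu and Shum (2012) diagonalize ratios of observed operators, under invertibility conditions that fail for confounders that expire. We use the noncommutative algebra that such ratios generate. The number three recalls Kruskal (1977) and Allman et al. (2009). Here, however, the three steps are not conditionally independent measurements of the confounder, and together they may take far fewer values than it does.

## 2 Problem formalization

### 2.1 Preliminaries

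The state space $S$ and action space $A$ are compact metric spaces with at least two points each. They carry full-support probability measures $ds$ and $da$, to which all densities refer. Finite sets are included.

A **transition** is a triple $x=(s,a,s')$, and a **path** is a finite sequence of consecutive transitions. The **history** $h_t=(\ldots,s_{t-1},a_{t-1},s_t)$ ends with the current state.

The candidate instruments for the effect of $s_t$ on $a_t$ are the histories $h_{t-j}$, $j\ge0$. A candidate is a **valid IV** if it is dependent on $s_t$ (relevance) and independent of the confounders acting at step $t$ (exogeneity). The exclusion restriction is built into the model below.

### 2.2 Non-additive confounded causal imitation learning models

A **pattern** is a nonempty finite list of confounder types. Type $c$ has an alphabet of size $m_c\ge2$ and a finite lag set $L_c\subset\{0,1,2,\ldots\}$ containing $0$. Put $\tau_c=\max L_c$ and $\tau=\max_c\tau_c$.

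At each step $t\in\mathbb Z$, new confounders $u_t^c$ are drawn from positive distributions $p_t^c$, independently of one another and of everything earlier. The variable $u_t^c$ acts on the $|L_c|$ steps $t+L_c$. With $w_t=(u^c_{t-l})_{c,\,l\in L_c}$, the demonstration continues as

$$a_t\sim\pi_t(\cdot\mid s_t,w_t),\qquad s_{t+1}\sim P_t(\cdot\mid s_t,a_t,w_t).\tag{1}$$

The **mechanism** $k_t=\pi_tP_t$ is any positive continuous conditional density of $(a_t,s_{t+1})$. A **model** is a process obeying these rules. It is **stationary** if $k_t$ and $p_t^c$ do not depend on $t$. The lag set of Swamy et al. is $\{0,1\}$, and that of C2L is $\{0,\ldots,\tau\}$.

The confounders that link the past to the future form the **memory**

$$z_t=(u^c_{t-\tau_c},\ldots,u^c_{t-1})_c,\qquad\text{with}\quad d=\prod_c m_c^{\tau_c}\ \text{ possible values.}$$

Write $z_t=(o,y)$ and $z_{t+1}=(y,i)$. At step $t$, the part $o$ leaves the memory, $i$ enters it, and $y$ is carried over. Both $o$ and $i$ take $b=\prod_{c:\tau_c\ge1}m_c$ values. Let $y^\circ$ consist of the coordinates of $y$ that act at step $t$. Each transition $x=(s,a,s')$ has a $d\times d$ matrix

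$$E_{t,x}\big[(o,y),(\tilde y,i)\big]=1\{y=\tilde y\}\,p_t(i)\,k_t(a,s'\mid s,o,y^\circ,i),\tag{2}$$

where $p_t$ is the law of $i$ and any one-step confounders are averaged out.

We call a property **generic** if, for every fixed pattern and fixed confounder distributions, it holds on a countable intersection of dense open sets of mechanisms. Mechanisms carry the uniform topology, and sequences $(k_t)$ the product topology. When $S$ and $A$ are finite, we also require full Lebesgue measure, or full product measure for sequences. Every genericity statement below holds both among stationary models and among time-varying ones.

**Our goal** is to recover three objects from the law of $(s_t,a_t)_t$, without knowing the pattern.

- The **causal policy** $\bar\pi_t(a\mid s)=\mathbb E\,\pi_t(a\mid s,w_t)$ is the law of $a_t$ under $do(s_t=s)$.
- The **causal dynamics** are $\bar P_t(s'\mid s,a)=\mathbb E\,P_t(s'\mid s,a,w_t)$.
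- A **policy value** is the expected total of a known bounded reward $r(s,a,s')$ when a learner takes over for finitely many steps. The learner may use the observed history, but not the confounders.

## 3 Identifiability of the valid IV, the policy and the dynamics

The auxiliary variable of Zeng et al. is a residual $a_t-l(s_t)$. Without additivity there need not be a useful residual of this form, so we let the auxiliary variable depend on later steps as well. All proofs are in the Appendix.

**Definition 1 (Saturation Criterion).** An *auxiliary variable* at time $t$ is a continuous real function $R$ of a finite path starting at $s_t$. The candidate $h_{t-j}$ satisfies the *Saturation Criterion* if, for every such $R$,

$$\mathbb E[R\mid h_{t-j-1}]=0\quad\Longrightarrow\quad\mathbb E[R\mid h_{t-j}]=0 .$$

The criterion involves only observed variables. We analyze it under the following non-degeneracy conditions.

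**Assumption 1 (Informative Paths).** There is an $N\ge1$ such that, for all $t,s,s'$, the products $E_{t,x_0}\cdots E_{t+N-1,x_{N-1}}$ along paths from $s$ to $s'$ span $\mathbb R^{d\times d}$.

**Assumption 2 (State Dependence Persists).** For continuous $f:S\to\mathbb R^d$, let

$$(Q_tf)(s)=\int E_{t,(s,a,s')}f(s')\,da\,ds'.$$

For every $t$, if $Q_tf$ is constant in $s$, then so is $f$.

Let $\mathcal B$ be the algebra of matrices indexed by $z_t=(o,y)$ that are block diagonal in $y$, with $b\times b$ blocks depending only on $y^\circ$. By (2), it contains every ratio $E_{t,x}E_{t,x_0}^{-1}$.

**Assumption 3 (Irreducible Blocks).** For every $t$, some $E_{t,x_0}$ is invertible, and the ratios $E_{t,x}E_{t,x_0}^{-1}$ generate $\mathcal B$.

A model satisfying all three assumptions is **regular**. None of them asks a single observation to be as rich as the confounder.

**Theorem 1 (Regularity Is Generic).** *For every pattern and all $S$ and $A$, a generic model is regular, with $N\le2d+\tau+3$.*

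**Theorem 2 (Necessary and Sufficient Condition for IV Validity).** *Under Assumptions 1 and 2, the following are equivalent:*

1. *$h_{t-j}$ is a valid IV;*
2. *$h_{t-j}$ satisfies the Saturation Criterion;*
3. *$j\ge\tau$.*

To state uniqueness, call a second model a **rival** of the first if it gives the same law of demonstrations and has memory size $d'\le d$. A rival may have any pattern and need not be regular. Two regular models with the same law are always rivals of each other (Lemma 2). Identification among regular models therefore needs no bound on alphabets or durations.

**Theorem 3 (Identifiability of the Causal Policy).** *Suppose Assumptions 1 and 2 hold.*

1. *Fix a valid IV $h_{t-j}$, a state $s$ and a continuous $\phi:A\to\mathbb R$. There is an auxiliary variable $R$ that equals $\phi(a_t)$ whenever $s_t=s$ and has constant conditional mean given $h_{t-j}$. Every such $R$ satisfies*
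$$\mathbb E R=\int\phi(a)\,\bar\pi_t(a\mid s)\,da.\tag{3}$$
2. *Every rival has the same $\tau$ and the same causal policies.*

Formula (3) shows what replaces additivity. On trajectories that are not at $s$, the later steps supply an unbiased estimate of what the expert would have done at $s$ under the same confounders. The IV condition certifies that estimate.

Some non-degeneracy is necessary. Suppose $s_{t+1}$ depends only on $u_t$, and $a_t$ only on $(s_t,u_{t-1})$. The demonstrations are then independent confounded pairs $(s_t,a_t)$, which do not determine the causal policy. Assumption 2 fails in this example.

Theorem 3 holds for every pattern. Evaluating a new policy is harder, because $\pi_t$ must be separated from $P_t$ at each value of the confounders.

In a model without one-step confounders, $w_t$ is a function of $(z_t,z_{t+1})$. Two such models are **equivalent** if relabeling the values of each $z_t$ makes them agree in the laws of $(h_t,z_t)$ and $(z_t,z_{t+1})$, and in $\pi_t$ and $P_t$. Equivalent models have the same causal dynamics and policy values.

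**Theorem 4 (The Three-Step Threshold).** *Fix any pattern and any $S$ and $A$.*

1. *Suppose $|L_c|\ge3$ for every $c$. Then a regular model is equivalent to each of its rivals that has no one-step confounder.*
2. *Suppose $|L_c|\le2$ for some $c$. Then for a generic model and every $t$, there is a regular rival with a different $\bar P_t$ and a different value for some policy and reward. This rival has the same pattern and confounder distributions. In the stationary family it is stationary.*

The reason for the threshold is as follows. A two-step confounder only enters and leaves the memory. A change of basis made at its entry can be undone at its exit without affecting the data. A three-step confounder also acts while it is carried over, so the indicators of its values lie in the center of $\mathcal B$. The demonstrations determine this center, and that fixes the basis.

The absence of one-step confounders in part 1 is a structural assumption. It cannot be tested, since averaging them out does not change the demonstrations.

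## 4 Confounded causal imitation learning framework

In this section $S$ and $A$ are finite, and we use probabilities in place of densities. Let $H_j$ be the joint probability table of the $N$ transitions ending at $s_{t-j}$ (rows) and the $N$ transitions starting at $s_t$ (columns). We observe $n$ independent trajectories on the window $[t-J-N,\,t+N]$, where $J\ge\tau+1$. Hats denote empirical tables. For $\delta\in(0,1)$, set

$$\varepsilon=\frac{1+\sqrt{\log((J+3)/\delta)}}{\sqrt n}.$$

### 4.1 Stage I: Finding the valid IV

Under Assumptions 1 and 2,

$$\operatorname{rank}H_j=(|S|-1)\,d+\prod_c m_c^{\max(\tau_c-j,\,0)}.\tag{4}$$

The first valid lag is therefore the point at which the rank stops falling.

**Algorithm 1 (Lag selection).**

1. For $j\le J$, let $\hat r_j$ count the singular values of $\hat H_j$ that exceed $\varepsilon$.
2. Return the least $j$ with $\hat r_j=\hat r_{j+1}$.

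### 4.2 Stage II: Learning the policy and the dynamics

Fix a state $s$ and use the selected lag. Form $B$ from $H_\tau$ by summing all columns with $s_t=s$ into one column. Let $e$ be the row vector indicating that column. For each row $\eta$, let $C[\eta,a]=\Pr(\eta,\,s_t=s,\,a_t=a)$.

**Algorithm 2 (Policy estimation).**

1. Find a row vector $\hat\lambda$ minimizing $\|\lambda\hat B-e\|_2+\varepsilon\|\lambda\|_2$.
2. Return $\hat\pi=\hat\lambda\hat C$.

This convex program looks for signed weights on the instrument that cancel every future not starting at $s$.

**Theorem 5 (Finite-Sample Guarantee).** *Under Assumptions 1 and 2, there are $\lambda^*$ and $\Omega$ with $\lambda^*B=e$, $C=B\Omega$ and $e\Omega=\bar\pi_t(\cdot\mid s)$. Suppose all nonzero singular values of $H_0,\ldots,H_{\tau+1}$ exceed $2\varepsilon$. With probability at least $1-\delta$, Algorithm 1 returns $\tau$ and*

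$$\|\hat\pi-\bar\pi_t(\cdot\mid s)\|_2\le2\varepsilon\,\|\lambda^*\|_2\,(1+\|\Omega\|_{\rm op}).$$

For a stationary regular model with all $|L_c|\ge3$, the next procedure recovers the mechanism from the exact law. Write $R^+$ for $R$ shifted one step later.

**Algorithm 3 (Model reconstruction).**

1. Consider the auxiliary variables with constant mean given $h_{t-\tau}$. Choose $R_1=1,R_2,\ldots,R_d$ among them whose predictions $\mathbb E[R_l\mid h_t]$ form a basis of all such predictions.
2. For each $x=(s,a,s')$, solve the following equations on $\{s_t=s\}$ for a matrix $F_x$:
$$\mathbb E\big[1\{a_t=a,\,s_{t+1}=s'\}R_j^+\mid h_t\big]=\sum_lF_x[l,j]\,\mathbb E[R_l\mid h_t].$$
3. Choose an invertible $F=F_{x_0}$. Let $\mathcal D$ be the center of the algebra generated by the $F_xF^{-1}$.
4. Enlarge the algebra $\mathcal D$ until it is stable under two rules. If $Y\in\mathcal D$ commutes with all $F_xF^{-1}$, add $F^{-1}YF$. If it commutes with all $F^{-1}F_x$, add $FYF^{-1}$.
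5. Take a common eigenbasis of $\mathcal D$, scaled to sum to the first coordinate vector. In this basis $F_x$ equals $E_x$ up to relabeling. Read off $k$ as the entrywise ratio of $E_{(s,a,s')}$ to $\sum_{a,s'}E_{(s,a,s')}$, wherever the latter is positive.

## 5 Conclusion

For generic models with finite-valued confounders, neither finding a valid IV nor recovering the causal policy requires additivity. Whether the demonstrations also determine the environment depends only on the smallest number of steps on which a confounder acts, and the threshold is three.

The results have limits. They do not cover continuous confounders, so they do not contain the additive theory as a special case. Uniqueness is not claimed against non-regular models with larger memory. A special subfamily of mechanisms must be checked against Assumptions 1–3, since it may lie in the exceptional set. Finally, the tables of Section 4 grow exponentially with $N$, and the constants in Theorem 5 depend on the model. We report no experiments.

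## Appendix A: Proofs

### A.1 Notation and two lemmas

Let $\mathbf 1$ be the all-ones column, and let the row $\ell_t$ be the law of $z_t$. The matrix

$$M_t=\int E_{t,(s,a,s')}\,da\,ds'$$

does not depend on $s$ and is the transition matrix of the memory. Thus $Q_t$ acts as $M_t$ on functions constant in $s$.

Put $M_{t,j}=M_{t-j}\cdots M_{t-1}$. In $j$ steps the memory copies $\max(\tau_c-j,0)$ letters of type $c$ and redraws the rest. A row of $M_{t,j}$ is determined by the copied letters, and distinct rows have disjoint supports. Hence

$$\operatorname{rank}M_{t,j}=\prod_cm_c^{\max(\tau_c-j,\,0)},\qquad M_{t,j}=\mathbf 1\ell_t\quad\text{for }j\ge\tau.\tag{5}$$

Let the row $\mu_t(s)$ be the density of $(s_t,z_t)$. It is continuous and nonzero because $k_{t-1}$ is continuous and positive.

For a path $\eta$ ending at state $s$ at time $t$, let $\alpha(\eta)$ be $\mu$ at its starting point, multiplied by the matrices along $\eta$. For a path $\xi$ starting at $s$ at time $t$, let $\beta(\xi)$ be the product of the matrices along $\xi$, applied to $\mathbf 1$. Empty paths are allowed.

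The concatenated path has density $\alpha(\eta)\beta(\xi)$. This density is continuous, so the law of the demonstrations determines it at every point. Under Assumption 1, for each $(t,s)$, the $\alpha(\eta)$ and the $\beta(\xi)$ each span $\mathbb R^d$, already for paths of length $N$.

For an auxiliary variable $R$, define the continuous function $f_R(s)=\int R(\xi)\beta(\xi)\,d\xi$, integrating over paths from $s$. Its entry at $z$ is $\mathbb E[R\mid s_t=s,z_t=z]$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $g:S\to\mathbb R^d$ be continuous.*

*(a) There is an auxiliary variable $R_g$ of length $N$ with $f_{R_g}=g$, which vanishes whenever $g(s_t)=0$.*

*(b) If $\mathbb E[g(s_t)[z_t]\mid h_t]=0$, then $g=0$.*

*(c) For a constant $\kappa$, we have $\mathbb E[R\mid h_{t-j}]=\kappa$ if and only if $f_R$ is a constant vector $v$ with $M_{t,j}v=\kappa\mathbf 1$.*

*Parts (b) and (c) also hold with the history replaced by its last $N$ transitions.*

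*Proof.* (a) The matrix $W(s)=\int\beta(\xi)\beta(\xi)^\top d\xi$, integrated over length-$N$ paths from $s$, is continuous in $s$ and positive definite. Take $R_g(\xi)=\beta(\xi)^\top W(s_t)^{-1}g(s_t)$.

(b) Conditioning on the last $N$ transitions gives $\alpha(\eta)g(s)=0$ for almost every $\eta$, where $s$ is its endpoint. By continuity this holds for every $\eta$. The $\alpha(\eta)$ span, so $g(s)=0$.

(c) Put $g=Q_{t-j}\cdots Q_{t-1}f_R$. By the Markov property,

$$\mathbb E[R\mid h_{t-j}]=\mathbb E\big[g(s_{t-j})[z_{t-j}]\mid h_{t-j}\big].$$

By (b), this equals $\kappa$ exactly when $g\equiv\kappa\mathbf 1$. In that case $j$ applications of Assumption 2 show that $f_R$ is constant. If $f_R\equiv v$, then $g=M_{t,j}v$, which gives both directions. ∎

Primes on model quantities refer to a second model.

**Lemma 2.** *Suppose a model satisfies Assumptions 1 and 2. Any model with the same law of demonstrations has $d'\ge d$. For a rival, there are invertible matrices $G_t$, independent of the state, such that*

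$$E'_{t,x}=G_t^{-1}E_{t,x}G_{t+1},\qquad G_t\mathbf 1=\mathbf 1,\qquad\ell_t'=\ell_tG_t,\qquad\alpha'(\eta)=\alpha(\eta)G_t\tag{6}$$

*for all $x$ and all $\eta$ ending at time $t$. Moreover, $\tau'=\tau$ and $b'=b$.*

*Proof.* Fix $(t,s)$. The array $\alpha(\eta)\beta(\xi)=\alpha'(\eta)\beta'(\xi)$ has rank $d$, so $d'\ge d$.

For a rival, $d'=d$ and both factorizations have full rank. There is thus a unique invertible $G_t(s)$ with $\beta=G_t(s)\beta'$ and $\alpha'=\alpha G_t(s)$. The empty future gives $G_t(s)\mathbf 1=\mathbf 1$.

Choose $d$ futures whose vectors $\beta'$ form a basis. They remain a basis when the starting state moves slightly, and $G_t(s)=[\beta][\beta']^{-1}$ on these futures. Hence $G_t(\cdot)$ is continuous.

Prepending a transition $x=(s,a,s')$ to a future gives

$$E_{t,x}G_{t+1}(s')=G_t(s)E'_{t,x}.$$

Integrating over $(a,s')$ yields $Q_t(G_{t+1}(\cdot)v)=G_t(\cdot)M'_tv$ for each $v\in\mathbb R^d$. Iterate this $j\ge\max(\tau,\tau')$ times. By (5),

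$$Q_{t-j}\cdots Q_{t-1}\big(G_t(\cdot)v\big)=G_{t-j}(\cdot)\mathbf 1\,\ell'_tv=\mathbf 1\,\ell'_tv.$$

The right side is constant in the state. By Assumption 2, so is $G_t(\cdot)v$. Since $v$ is arbitrary, $G_t$ does not depend on the state. The left side is then $\mathbf 1\ell_tG_tv$, which completes (6).

Finally, $M'_{t,j}=G_{t-j}^{-1}M_{t,j}G_t$. By (5), $\tau$ is the least $j$ at which this matrix has rank one, and $b=d/\operatorname{rank}M_t$. Both are therefore shared by the two models. ∎

### A.2 Proof of Theorem 1

**A polynomial principle.** Drop positivity, and regard mechanisms as points of the affine space of continuous functions with integral one over $(a,s')$. Consider a polynomial in finitely many continuous linear functionals of finitely many $k_t$. If it is nonzero at one point, it is generically nonzero. Indeed, its nonzero set is open and omits only finitely many points of each line through that point. In finite dimension its zero set is also null.

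Let $\Sigma$ be the permutation matrix with entries $1\{y=\tilde y,\ i=o\}$, indexed as in (2). It rotates the stored letters of each type cyclically. As the values of $k_t$ at $x$ range freely, $E_{t,x}$ ranges over $\mathcal B\Sigma$. Any continuous $\mathcal B\Sigma$-valued change of $x\mapsto E_{t,x}$ with zero integral over $(a,s')$ is realized by a change of $k_t$ of comparable size.

Label two states $0,1$ and two actions $0,1$. We may prescribe $E_{t,x}\in\mathcal B\Sigma$ arbitrarily at finitely many transitions with $(a,s')\ne(1,1)$. To do so, interpolate continuously and then correct the integral with a bump near $(1,1)$.

**A witness.** Let $D\in\mathcal B$ be diagonal, with a different positive entry for each value of $(o,y^\circ)$. Let $U\in\mathcal B$ average uniformly over $o$. Define three invertible matrices

$$X_1=\Sigma,\qquad X_2=D\Sigma,\qquad X_3=(I+U)\Sigma.$$

Polynomials in $D$ give the indicators of all values of $(o,y^\circ)$. Placing $U$ between two such indicators gives the matrix units of $\mathcal B$. Hence $D$ and $U$ generate $\mathcal B$.

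Since $\Sigma$ has finite order, the algebra generated by $X_1,X_2,X_3$ contains $\mathcal B$ and its conjugates by powers of $\Sigma$. It therefore contains all operators on each single stored letter, and so equals $\mathbb R^{d\times d}$.

The span of the vectors $Y\mathbf 1$, over words $Y$ in $X_1,X_2,X_3$ of length at most $j$, grows strictly with $j$ until it is invariant. It thus equals $\mathbb R^d$ by $j=d-1$. The same holds for the rows $\mathbf 1^\top Y$.

Also, $(X_3-X_1)^q=(U\Sigma)^q=\mathbf 1\mathbf 1^\top/d$ for $q\ge\tau$. Taking products $Y(X_3-X_1)^q\tilde Y$ shows that the words of length exactly $2d+\tau$ span $\mathbb R^{d\times d}$.

On the finitely many transitions used below, assign $X_1$ to $(a,s')=(0,0)$, $X_2$ to $(1,0)$, and $X_3$ to $(0,s')$ for $s'\ne0$. Use the same assignment at all times. It then serves for both the stationary and the time-varying family.

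**Assumption 3.** At the witness, the ratios include $D$ and $I+U$, so finitely many words in the ratios form a basis of $\mathcal B$. After clearing denominators, this is the nonvanishing of a polynomial. Hence Assumption 3 is generic.

**Assumption 1.** Fix $t,s,s'$ and put $N_1=2d+\tau+1$. Consider paths of length $N_1$ from $s$ to $s'$ with interior states in $\{0,1\}$. At the witness, their first $2d+\tau$ steps realize every word, and the last step $(0,s')$ contributes a fixed invertible matrix. Their products therefore span $\mathbb R^{d\times d}$.

By the polynomial principle, this spanning property holds generically for all $t$ and all $s,s'$ in a fixed countable dense set. This settles finite $S$.

For infinite $S$, we show that generically, at each time, every state has an outgoing and an incoming transition with an invertible matrix. This condition is open by compactness.

For density, choose distinct states $q_0,\ldots,q_d$ very close together. Choose continuous $\rho_j:S\to[0,1]$ with $\rho_j(q_l)=1\{j=l\}$. Fix a continuous $\chi$ on $A$ with $\chi(0)=1$ and $\int\chi=0$. Add to $E_{t,(s,a,s')}$ the matrix

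$$\chi(a)\sum_{j=0}^d\rho_j(s')\big(E_{t,(s,0,q_0)}+j\epsilon\Sigma-E_{t,(s,0,q_j)}\big).$$

This change preserves normalization and is arbitrarily small, by uniform continuity. The matrices at $(s,0,q_j)$ become $E_{t,(s,0,q_0)}+j\epsilon\Sigma$. Their determinant is a polynomial of degree $d$ in $j\epsilon$, so one of these $d+1$ matrices is invertible for every $s$. Exchanging the roles of $s$ and $s'$ treats incoming transitions.

By continuity, the other endpoint of each invertible transition can be chosen in the countable dense set. Attaching one such transition at each end proves Assumption 1 with $N=N_1+2$.

**Assumption 2.** Let $\mathcal H$ be the mean-zero subspace of $L^2(S;\mathbb R^d)$. Let $\bar Q$ be $Q_t$ restricted to $\mathcal H$ and followed by projection onto $\mathcal H$. It suffices to show that $\bar Q$ is generically injective.

Fix an orthonormal basis $(g_l)$ of $\mathcal H$. For integers $l,q$, consider the mechanisms for which some $f$ satisfies

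$$\bar Qf=0,\qquad\|f\|\le q,\qquad\langle f,g_l\rangle=1.$$

This set is closed, by weak compactness of balls and norm continuity of $k_t\mapsto\bar Q$. Injectivity thus defines a countable intersection of open sets.

For density, use a partition of unity in $s$ to approximate $k_t$ by a mechanism for which $\bar Q$ has finite rank. Choose continuous mean-zero scalar functions $\psi_j$, bounded by one, whose span is dense in the mean-zero subspace of $L^2(S)$. Add to $E_{t,x}$ the matrix

$$\epsilon\sum_{j\ge1}2^{-j}\psi_j(s)\psi_j(s')\,\Sigma.$$

This replaces $\bar Q$ by $\bar Q+\epsilon\Gamma$, where $\Gamma$ is injective on $\mathcal H$.

Nonzero null vectors $f_j$ belonging to distinct values $\epsilon_j\ne0$ are linearly independent. Indeed, applying $\bar Q$ to a shortest relation $\sum_j\gamma_jf_j=0$ gives $\sum_j\gamma_j\epsilon_jf_j=0$, and hence a shorter relation. But every $\Gamma f_j$ lies in the finite-dimensional range of $\bar Q$. So injectivity fails for only finitely many $\epsilon$, which proves density.

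For finite $S$, it follows that $\det\bar Q$ is a nonzero polynomial, which gives the measure statement. Intersecting over the countably many times finishes the proof. ∎

### A.3 Proof of Theorem 2

By Lemma 1(a) and (c), the Saturation Criterion says that $\ker M_{t,j+1}=\ker M_{t,j}$. By (5), this holds exactly when $j\ge\tau$.

If $j\ge\tau$, all coordinates of $w_t$ are drawn at step $t-j$ or later, so $w_t$ is independent of $h_{t-j}$. For relevance, let $R$ be a nonconstant continuous function of $s_t$. Then $f_R$ is nonconstant, so $\mathbb E[R\mid h_{t-j}]$ is nonconstant by Lemma 1(c).

If $j<\tau$, choose $c$ with $\tau_c=\tau$. The variable $u^c_{t-\tau}$ is a coordinate of both $w_t$ and $z_{t-j}$. If it were independent of $h_{t-j}$, a centered indicator of one of its values would contradict Lemma 1(b). So exogeneity fails. ∎

### A.4 Proof of Theorem 3

Let $f_\phi$ be the function associated with the auxiliary variable $\phi(a_t)$, and put $v=f_\phi(s)$. Then $\ell_tv$ is the right side of (3).

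Set $g=v-f_\phi(\cdot)$ and $R=\phi(a_t)+R_g$. Since $g(s)=0$, we have $R=\phi(a_t)$ whenever $s_t=s$. Also $f_R\equiv v$, so Lemma 1(c) and (5) give $\mathbb E[R\mid h_{t-j}]=\ell_tv$. This proves existence.

Conversely, any $R$ as in the statement has $f_R(s)=v$, and $f_R$ is constant by Lemma 1(c). Hence $\mathbb ER=\ell_tv$.

For part 2, Lemma 2 gives $\tau'=\tau$. The expression $\bar\pi_t(a\mid s)=\int\ell_tE_{t,(s,a,s')}\mathbf 1\,ds'$ is unchanged by (6). ∎

### A.5 Proof of Theorem 4, part 1

Take the matrices $G_t$ of Lemma 2. We show that they are permutation matrices.

By (2), each $E'_{t,x}$ consists of blocks indexed by the rival's carried variables $y'$. These blocks have size $b'=b$. "Block diagonal at step $t$" refers to this partition, on the values of $z'_t$ or of $z'_{t+1}$ as appropriate.

**Claim.** *Suppose $YE'_{t,x}=E'_{t,x}Y^+$ for all $x$, and one of $Y,Y^+$ is block diagonal at step $t$. Then both are diagonal.*

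With $x_0$ from Assumption 3, we have $Y^+=(E'_{t,x_0})^{-1}YE'_{t,x_0}$. So both matrices are block diagonal. Moreover, $Y$ commutes with every $E'_{t,x}(E'_{t,x_0})^{-1}$. These ratios are block diagonal, and by (6) and Assumption 3 they generate $G_t^{-1}\mathcal BG_t$.

That algebra contains a copy of $\mathbb R^{b\times b}$ with the same identity, coming from the elements of $\mathcal B$ whose blocks are all equal. Restricting this copy to one of the rival's blocks gives a unital homomorphism $\mathbb R^{b\times b}\to\mathbb R^{b\times b}$. It is injective because a full matrix algebra is simple, and hence it is onto.

Each block of $Y$ therefore commutes with all $b\times b$ matrices and is scalar. The corresponding block of $Y^+$ is the same scalar. This proves the claim.

Now fix a confounder $u_r^c$ and one of its values. For $r<t\le r+\tau_c$, this confounder is a coordinate of $z_t$. Let $\Delta_t$ be the diagonal indicator that it takes the chosen value, and put $Y_t=G_t^{-1}\Delta_tG_t$.

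For $r<t<r+\tau_c$ the confounder is carried over, so $\Delta_tE_{t,x}=E_{t,x}\Delta_{t+1}$. Hence

$$Y_tE'_{t,x}=E'_{t,x}Y_{t+1}\qquad(r<t<r+\tau_c).$$

Since $|L_c|\ge3$, there is an $l\in L_c$ with $0<l<\tau_c$. At step $r+l$ the confounder is a coordinate of $y^\circ$. Thus $\Delta_{r+l}\in\mathcal B$, and $Y_{r+l}$ is block diagonal at that step.

By the claim, $Y_{r+l}$ and $Y_{r+l+1}$ are diagonal. A diagonal matrix is block diagonal for both adjacent steps. Applying the claim repeatedly, forward and backward, shows that $Y_t$ is diagonal for all $r<t\le r+\tau_c$.

For fixed $t$, the indicators of the coordinates of $z_t$ generate all diagonal matrices. Conjugation by $G_t$ therefore permutes the rank-one diagonal projections. So $G_t$ has exactly one nonzero entry in each row and column. Since $G_t\mathbf 1=\mathbf 1$, it is a permutation matrix.

Relabel $z'_t$ by this permutation. By (6), the two models now have the same $E_{t,x}$, $M_t$, $\ell_t$ and $\alpha$. They thus have the same laws of $(h_t,z_t)$ and $(z_t,z_{t+1})$.

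Neither model has a one-step confounder, so $k_t$ is the entrywise ratio $E_{t,x}/M_t$ on the support of $M_t$. Finally, $\pi_t=\int k_t\,ds'$ and $P_t=k_t/\pi_t$. The models are equivalent. ∎

### A.6 Proof of Theorem 4, part 2

By Theorem 1 we may assume that the model is regular. For a confounder with law $p$, written as a row, let

$$T_\theta=\theta I+(1-\theta)\mathbf 1p.$$

This operator fixes constants, is self-adjoint in $L^2(p)$, and has inverse $T_{1/\theta}$.

**Constructing rivals.** If $L_c=\{0\}$, apply $T_\theta$ to the argument $u_t^c$ of $k_t$. In the stationary family, do so at every time. The matrices (2) do not change.

If $L_c=\{0,\tau_c\}$ with $\tau_c\ge1$, consider the confounder $u^c_{t-\tau_c}$. Apply $T_{1/\theta}$ to this argument of $k_{t-\tau_c}$ and $T_\theta$ to this argument of $k_t$. In the stationary family, do so for every confounder of type $c$.

In both cases the new mechanisms are normalized, and they are positive for $\theta$ near one.

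In the two-step case, let $G_r$ act by $T_{1/\theta}$ on each modified confounder stored in $z_r$, and as the identity on the other coordinates. No mechanism uses these confounders while they are carried over. Together with self-adjointness, this gives

$$E^\theta_{r,x}=G_r^{-1}E_{r,x}G_{r+1},\qquad G_r\mathbf 1=\mathbf 1.$$

We also have $\mu_r^\theta=\mu_rG_r$. In the time-varying family, this follows by leaving the process unchanged before step $t-\tau_c$. In the stationary family, $\mu G$ is an invariant signed density of mass one for the new chain. Its $(\tau+1)$-step transition density is bounded below, so that kernel strictly contracts signed measures of mass zero. Hence $\mu G$ is its stationary density.

All path densities are therefore unchanged. These changes of basis preserve Assumptions 1 and 2. They also preserve Assumption 3, because the new ratios lie in $\mathcal B$ and generate an algebra of the same dimension. We have obtained a family of regular rivals.

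**The dynamics change.** Fix a transition $(s,a,s')$. The derivative of $\bar P_t^\theta(s'\mid s,a)$ at $\theta=1$ is a rational function of the numbers $k_t(a,s'\mid s,w)$ and $\pi_t(a\mid s,w)$. We show that it is not identically zero.

Take a mechanism that depends on $w_t$ only through $u=u^c_{t-\tau_c}$, with

$$\pi_t(a\mid s,u)=P_t(s'\mid s,a,u)=g(u)$$

at the chosen transition. Any nonconstant $g$ close to one can be realized by adding mean-zero continuous functions to the constant densities. Then

$$\frac{d}{d\theta}\,\mathbb E\left[\frac{T_\theta(g^2)}{T_\theta g}\right]_{\theta=1}=\mathbb Eg-\mathbb E[g^2]\,\mathbb E[1/g]<0,$$

since $\mathbb E[g^2]>(\mathbb Eg)^2$ and $\mathbb E[1/g]>1/\mathbb Eg$. By the polynomial principle, the derivative is generically nonzero at every $t$. Hence some rival has $\bar P'_t(s'\mid s,a)\ne\bar P_t(s'\mid s,a)$.

**A policy value changes.** Put $q[z]=\mathbb E[P_t(s'\mid s,a,w_t)\mid z_t=z]$. Under $do(a_t=a)$, the joint density of a past $\eta$ ending at $s$ and of $s_{t+1}=s'$ is $\alpha(\eta)q$.

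If this density agreed in the two models for all $\eta$, then (6) and the spanning property would give $q=G_tq'$. That would imply $\ell_tq=\ell'_tq'$, contradicting the previous step.

By continuity, the densities therefore differ with a fixed sign on an open set $O\times O'$ of pasts and next states. Let the learner play $a$ when the past lies in $O$, and another action otherwise. With reward $1\{a_t=a,\ s_{t+1}\in O'\}$, this policy has different values in the two models. ∎

### A.7 Proofs for Section 4

**Formula (4).** View an auxiliary variable of length $N$ as a column vector. The map $R\mapsto f_R$ is onto a space of dimension $|S|d$, by Lemma 1(a). By Lemma 1(c), $H_jR=0$ exactly when $f_R$ is a constant vector in $\ker M_{t,j}$. Hence $\operatorname{rank}H_j=|S|d-\dim\ker M_{t,j}$, and (5) gives (4).

**Theorem 5.** Suppose $B\omega=0$. Then $\omega$ defines an auxiliary variable with conditional mean zero that equals the constant $e\omega$ on $\{s_t=s\}$. Formula (3) gives $e\omega=0$. So $e$ lies in the row space of $B$, and $\lambda^*$ exists.

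For an action $a$, take the length-$N$ variable $R$ constructed in A.4 for $\phi=1\{\cdot=a\}$. Its conditional mean is $\kappa=\bar\pi_t(a\mid s)$. Let column $a$ of $\Omega$ have entry $\kappa$ at the merged index and $\kappa-R(\xi)$ at each other future $\xi$. The identity $H_\tau(R-\kappa)=0$ says that $C[\cdot,a]=B\Omega[\cdot,a]$. Thus $\Omega$ has the stated properties.

An empirical table of disjoint events has expected Frobenius error at most $n^{-1/2}$. Changing one trajectory changes this error by at most $\sqrt2/n$. By McDiarmid's inequality and a union bound, the $J+3$ tables $H_0,\ldots,H_J,B,C$ all have error at most $\varepsilon$ with probability at least $1-\delta$.

On this event, Weyl's inequality gives $\hat r_j=\operatorname{rank}H_j$ for $j\le\tau+1$. So Algorithm 1 returns $\tau$.

The objective of Algorithm 2 at $\lambda^*$ is at most $2\varepsilon\|\lambda^*\|_2$. This number therefore bounds both $\varepsilon\|\hat\lambda\|_2$ and $\|\hat\lambda B-e\|_2$. The result follows from

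$$\hat\pi-\bar\pi_t(\cdot\mid s)=\hat\lambda(\hat C-C)+(\hat\lambda B-e)\Omega.\qquad∎$$

**Correctness of Algorithm 3.** By Lemma 1, the $f_{R_l}$ are constant vectors. They form the columns of an invertible matrix $V$ whose first column is $\mathbf 1$. By Lemma 1(b), step 2 has the unique solution $F_x=V^{-1}E_xV$.

Work in the true basis. Any invertible $E_{x_0}$ gives the same algebra of ratios, namely $\mathcal B$. Its center consists of the diagonal functions of $y^\circ$.

A diagonal matrix satisfying either commutation condition in step 4 is a function of the carried variables. Its conjugate is therefore diagonal, so $\mathcal D$ stays diagonal. As in A.5, the two rules move each confounder's indicators through all positions of the memory. Hence $\mathcal D$ ends as the full diagonal algebra.

The common eigenvectors of that algebra are multiples of the true coordinate vectors. Requiring them to sum to $\mathbf 1$ fixes the multiples, which gives step 5. ∎
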